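\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}
\newcommand{\Fid}[2]{\mathrm{F}(#1,#2)}
\newcommand{\Succ}{\textnormal{\textsc{Succ}}}
\newcommand{\Fail}{\textnormal{\textsc{Fail}}}
\newcommand{\Loss}{\textnormal{\textsc{Loss}}}

\begin{document}

\title{The Quantum Union Bound from Pythagoras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-8ex}
\begin{abstract}
\noindent We derive the O'Donnell--Venkateswaran inequality for sequential projective measurements, and with it Gao's Quantum Union Bound, by applying the Pythagorean theorem once per measurement.
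\end{abstract}

\section{Introduction}

A mixed state $\rho \in \C^{d\times d}$ undergoes $m$ tests, one after another.
Test~$t$ is the projective measurement $(A_t,\ol{A}_t)$, where the orthogonal projector $A_t$ means ``pass'' and $\ol{A}_t = I - A_t$ means ``fail''.
Applied to a fresh copy of~$\rho$, this test would fail with probability $\eps_t = \tr(\rho\ol{A}_t)$.
With $K = A_m\cdots A_1$, put
\[
    \Succ = \tr(K\rho K^\dagger), \qquad \Fail = 1-\Succ, \qquad \Loss = \sum_{t=1}^m \eps_t, \qquad \rho_m = \frac{K\rho K^\dagger}{\Succ}.
\]
Thus the whole sequence is passed with probability $\Succ$, and in that case it leaves the state~$\rho_m$ (defined when $\Succ>0$).
One would like to know that if $\Loss$ is small, then failure is unlikely and $\rho_m$ is close to~$\rho$.

Sen~\cite{Sen12} showed that $\Fail \le 2\sqrt{\Loss}$.
Gao~\cite{Gao15} removed the square root in his Quantum Union Bound, and also proved a Gentle Sequential Measurement theorem:
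\begin{theorem}[Gao] \label{thm:gao}
    $\Fail \le 4\Loss$. Also, if $\Succ>0$, then $\frac12\|\rho-\rho_m\|_1 \le \sqrt{\Loss}$.
\end{theorem}
Khabbazi Oskouei, Mancini, and Wilde~\cite{KMW19} refined the first bound (see Section~\ref{sec:kmw}).
O'Donnell and Venkateswaran~\cite{OV21} then found a single inequality, involving the fidelity~$\mathrm{F}$, that implies both:
\begin{theorem}[O'Donnell--Venkateswaran] \label{thm:main}
    $1 \le \sqrt{\Succ}\sqrt{\Fid{\rho}{\rho_m}} + \sqrt{\Fail}\sqrt{\Loss}$, where the first term is read as~$0$ if $\Succ=0$.
\end{theorem}

This note gives a simpler proof of Theorem~\ref{thm:main}.
It is Sen's induction with one change.
Sen follows the distance from the unnormalized state to its starting point~$\psi$; we follow its distance to a \emph{multiple} $\lambda\psi$.
The choice $\lambda=2$ gives the Quantum Union Bound, whose constant is just~$2^2$, and the best choice of~$\lambda$ gives Theorem~\ref{thm:main}.
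The proofs in~\cite{KMW19,OV21,Ans21,CL26} account for each of the $m$ times at which the sequence might first fail, whereas ours never looks at the failed branches.
Section~\ref{sec:compare} has a fuller comparison.

\subsection{Notation}

\begin{notation}
    The trace norm $\|M\|_1 = \tr\sqrt{MM^\dagger}$ is the sum of the singular values of~$M$; the singular value decomposition shows that $|\tr M| \le \|M\|_1$.
    Fidelity is defined by $\sqrt{\Fid{\rho}{\sigma}} = \tr\sqrt{\sqrt{\rho}\,\sigma\sqrt{\rho}}$.
\end{notation}

\begin{notation}
    We treat matrices as vectors, with inner product $\langle X,Y\rangle = \tr(X^\dagger Y)$ and Euclidean norm $\|X\|$.
    Left multiplication by $A_t$ is an orthogonal projection on this space.
    Set $\psi=\psi_0=\sqrt{\rho}$ and $\psi_t = A_t\psi_{t-1}$, so that
    \[
        \|\psi\|^2 = 1, \qquad \|\ol{A}_t\psi\|^2 = \eps_t, \qquad \|\psi_m\|^2 = \Succ.
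    \]
\end{notation}

\begin{remark}
    The dimension plays no role. On a separable Hilbert space, take the vectors to be Hilbert--Schmidt operators, and the proof is unchanged.
\end{remark}

\section{Proof} \label{sec:proof}

\begin{lemma} \label{lem:main}
    For every real $\lambda$, we have $\|\lambda\psi-\psi_m\|^2 \le (\lambda-1)^2 + \lambda^2\Loss$.
\end{lemma}
\begin{proof}
    The squared distance $\|\lambda\psi-\psi_t\|^2$ starts at $(\lambda-1)^2$.
    By Pythagoras, step~$t$ raises it by at most $\lambda^2\eps_t$:
    \[
        \|\lambda\psi-\psi_t\|^2 = \|A_t(\lambda\psi-\psi_{t-1})\|^2 + \|\lambda\ol{A}_t\psi\|^2 \le \|\lambda\psi-\psi_{t-1}\|^2 + \lambda^2\eps_t. \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Let $r = \Real\langle\psi,\psi_m\rangle$.
    The left side of the lemma is $\lambda^2-2r\lambda+\Succ$, so the lemma says that
    \begin{equation} \label{eq:quad}
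        \Loss\cdot\lambda^2 - 2(1-r)\lambda + \Fail \ge 0 \qquad\text{for all } \lambda\in\R.
    \end{equation}
    Hence the discriminant is at most~$0$ (if $\Loss=0$, then \eqref{eq:quad} forces $r=1$), which gives $1 \le r + \sqrt{\Fail}\sqrt{\Loss}$. Finally,
    \[
        r \le \|\sqrt{\rho}K\sqrt{\rho}\|_1 = \tr\sqrt{\sqrt{\rho}\,K\rho K^\dagger\sqrt{\rho}} = \sqrt{\Succ}\sqrt{\Fid{\rho}{\rho_m}}. \qedhere
    \]
\end{proof}

\section{Additional commentary}

\subsection{Direct proofs of Gao's bounds}

Each of the usual consequences of Theorem~\ref{thm:main} needs only one value of~$\lambda$ in Lemma~\ref{lem:main}.
For the Quantum Union Bound, take $\lambda=2$.
The triangle inequality and $\sqrt{1+u}\le 1+u/2$ give
\[
    2 \le \|\psi_m\| + \|2\psi-\psi_m\| \le \sqrt{1-\Fail}+\sqrt{1+4\Loss} \le 2 - \tfrac12\Fail + 2\Loss,
\]
that is, $\Fail\le4\Loss$.

For the sharper form in~\cite{OV21}, take $\lambda = 2/(1+\Loss)$.
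The right side of the lemma then equals~$1$, so $\|\psi_m\| \ge \lambda-1 = (1-\Loss)/(1+\Loss)$. Therefore
\begin{equation} \label{eq:sharp}
    \Fail \le \frac{4\Loss}{(1+\Loss)^2} \qquad\text{whenever } \Loss\le1.
\end{equation}

For Gentle Sequential Measurement, assume $\Succ>0$ and take $\lambda=1$.
Writing $F=\Fid{\rho}{\rho_m}$ and using the bound on~$r$ above,
\[
    \Loss \ge 1 - 2\sqrt{\Succ}\sqrt{F} + \Succ = 1-F+\bigl(\sqrt{F}-\sqrt{\Succ}\bigr)^2 \ge 1-F.
\]
The second half of Theorem~\ref{thm:gao} follows, since $\frac12\|\rho-\sigma\|_1 \le \sqrt{1-\Fid{\rho}{\sigma}}$ for all states $\rho,\sigma$~\cite{FG99}.

\subsection{Recovering the refinement of~\cite{KMW19}} \label{sec:kmw}

Let $m\ge2$, and let $p,p'>1$ satisfy $1/p+1/p'=1$. The bound of~\cite{KMW19} is
\begin{equation} \label{eq:kmw}
    \Fail \le (1+p')\eps_1 + (p+p')\sum_{1<t<m}\eps_t + p\,\eps_m.
\end{equation}
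To obtain it, keep what the proof of Lemma~\ref{lem:main} discards.
Since $\|A_tv\|^2 = \|v\|^2-\|\ol{A}_tv\|^2$, that proof gives the identity
\begin{equation} \label{eq:exact}
    \|\lambda\psi-\psi_m\|^2 = (\lambda-1)^2+\lambda^2\Loss - \sum_{t=1}^m \|\ol{A}_t(\lambda\psi-\psi_{t-1})\|^2.
\end{equation}
Take $\lambda=p$. The first term of the sum is $(p-1)^2\eps_1$.
Expanding the norms shows that the left side equals $(p-1)^2+(p-1)\Fail+p\|\psi-\psi_m\|^2$, and $\|\psi-\psi_m\|^2\ge\eps_m$ because $\ol{A}_m\psi_m=0$. Thus
\[
    (p-1)\Fail + p\,\eps_m \le p^2\Loss - (p-1)^2\eps_1.
\]
Dividing by $p-1$ gives~\eqref{eq:kmw}, as $p/(p-1)=p'$ and $p^2/(p-1)=p+p'$.

\subsection{Intuition: Why move the reference point?}

Suppose for illustration that the tests merely shrink the state, so that $\psi_m=(1-a)\psi$ with $a$ small.
Then $\Fail\approx2a$.
The squared distance to~$\psi$ is only~$a^2$, so bounding it by $\Loss$ yields $\Fail\lesssim2\sqrt{\Loss}$.
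This is where the square root in Sen's bound comes from.
The squared distance to~$2\psi$, however, has grown from $1$ to $(1+a)^2\approx1+\Fail$.
From that point the shrinkage is visible to first order.
The price is that $2\psi$ lies twice as far as $\psi$ from the range of each~$A_t$, which turns $\eps_t$ into~$4\eps_t$.

\subsection{Tightness}

O'Donnell and Venkateswaran show that the constant~$4$ is optimal, using examples with $\Loss\to0$.
Identity~\eqref{eq:exact} tells us how to build examples with larger $\Loss$: step~$t$ discards nothing exactly when $A_t$ fixes $\lambda\psi-\psi_{t-1}$.
Following this rule, one can approach every point of the curve in~\eqref{eq:sharp}.

\begin{proposition}
    For each $0<L<1$, there are finite sequences of tests on one real pure qubit for which $(\Loss,\Fail)$ is arbitrarily close to $\bigl(L,\,4L/(1+L)^2\bigr)$. The number of tests may depend on the accuracy.
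\end{proposition}
\begin{proof}
    For a pure state we may identify $\psi$ with the state vector; take $\psi=(1,0)\in\R^2$.
    Let $\lambda=2/(1+L)\in(1,2)$ and $x=\lambda\psi$.
    Let $A_1$ project onto the line at a small angle $\delta>0$ from~$\psi$.
    For $t\ge2$, let $A_t$ project onto the span of $x-\psi_{t-1}$, which is nonzero because $\|x\|>1$.
    Then $\ol{A}_tx=\ol{A}_t\psi_{t-1}$, and so
    \[
        \psi_t-x/2 = (I-2\ol{A}_t)(\psi_{t-1}-x/2).
    \]
    As $I-2\ol{A}_t$ is a reflection, $\psi_1,\psi_2,\dots$ all lie on the circle of radius $R=\|\psi_1-x/2\|$ about~$x/2$.

    Write $\psi_t=(s_t,h_t)$.
    On this circle $\|\psi_t\|^2=R^2-\lambda^2/4+\lambda s_t$, so $s_t$ is nonincreasing.
    Also $h_t\to0$, because for $t\ge2$,
    \[
        \|\psi_{t-1}\|^2-\|\psi_t\|^2 = \|\ol{A}_tx\|^2 = \frac{\lambda^2h_{t-1}^2}{\|x-\psi_{t-1}\|^2} \ge \frac{h_{t-1}^2}{4}.
    \]
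    Hence $\psi_t$ converges to one of the points $(\lambda/2\pm R)\psi$.
    Since $h_1\ne0$, we have $s_1<\lambda/2+R$, so the limit is $(\lambda/2-R)\psi$.

    Now let $m\to\infty$ and then $\delta\to0$.
    We get $R\to1-\lambda/2$ and $\psi_m\to(\lambda-1)\psi$, so $\Fail\to1-(\lambda-1)^2=4L/(1+L)^2$.
    In~\eqref{eq:exact}, the left side tends to~$1$, and the sum equals $(\lambda-1)^2\sin^2\delta\to0$.
    Thus $\Loss\to(1-(\lambda-1)^2)/\lambda^2=L$.
\end{proof}

\subsection{How this proof relates to earlier ones} \label{sec:compare}

The case $\lambda=1$ of Lemma~\ref{lem:main}, with the same proof, is due to Sen~\cite[Lemma~2]{Sen12}.
The one-step inequality $\|x-Ay\|^2\le\|x-y\|^2+\|\ol{A}x\|^2$ is also a standard tool in the study of alternating projections; see, e.g., \cite[Lemma~4.9(a)]{Gin18}.
The case $\lambda=1$ of~\eqref{eq:exact} occurs in the proof of~\cite[Lemma~4]{KMW19}.
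What we add is the observation that, once $\lambda$ is left free, Sen's induction already contains Theorem~\ref{thm:main}.
Anshu~\cite{Ans21} compared Sen's argument with that of~\cite{OV21}, and attributed the quadratic improvement to the use of fidelity in place of Euclidean distance.
Lemma~\ref{lem:main} shows that Euclidean distance does equally well when it is measured from a different point.

The shortest earlier proof of Theorem~\ref{thm:main} known to us is that of~\cite{OV21} written with unnormalized vectors, as in~\cite{Ans21}; its ingredients also appear in~\cite[Lemma~3]{KMW19}.
It introduces the failed branches $\phi_t=\ol{A}_t\psi_{t-1}$ and establishes two telescoping identities, one for amplitudes and one for probabilities:
\[
    \sum_t\phi_t=\psi-\psi_m, \qquad \sum_t\|\phi_t\|^2=\Fail.
\]
It then rewrites $\langle\psi,\phi_t\rangle$ as $\langle\ol{A}_t\psi,\phi_t\rangle$, and applies Cauchy--Schwarz within each term and across the terms.
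Cheng and Liu~\cite[Appendix~A]{CL26} prove a quantum union bound from the same two identities, using a dilation and the data-processing inequality.

The two routes are algebraically related.
The quadratic in~\eqref{eq:quad} equals $\sum_t\|\lambda\ol{A}_t\psi-\phi_t\|^2$, and the two identities compute its linear and constant coefficients; our discriminant step does the job of Cauchy--Schwarz.
The saving is that Section~\ref{sec:proof} needs neither the branches nor these identities.
It uses the projectors in one estimate on one distance, and $\Fail$ enters only at the end, as $1-\|\psi_m\|^2$.

\end{document}
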